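# Tube-enhanced Multi-stage MPC on Scenario Graphs: Necessary and Sufficient Conditions for Recursive Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Model Predictive Control (MPC) scheme that combines a scenario tree with tubes must specify where the branching stops, which scenarios share a tube, and which gain each tube uses. We determine which such structures are recursively feasible for every constrained linear system with a given polytopic uncertainty set, assuming an invariant terminal set and tubes of free polytopic shape. Two distinct scenarios in a common tube must remain in a common tube, with the same gain, when a realization is placed in front of both. This rules out a general guarantee for scenario-dependent gains in tube-enhanced multi-stage MPC once the prediction horizon exceeds the robust horizon by three steps. For arbitrary scenario graphs with one gain, linear programs decide both recursive feasibility and whether one feasible domain always contains another. Consequently, exact decompositions of the disturbance into a branched part and a part carried by predicted tubes are ordered by Minkowski summands, not by size. We also construct recursively feasible scenario-dependent robust horizons. In an example with a fixed gain, they reduce the number of scenarios needed for accuracy $\varepsilon$ from $\Omega(\varepsilon^{-69})$ to $O(\varepsilon^{-4.6})$.

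## 1 Introduction

The feasible domain of a robust MPC scheme depends on how future feedback is represented in its predictions. A scenario tree assigns a separate input to every history of the uncertainty, at a cost that is exponential in the horizon [2,3]. A tube with a fixed gain assigns one feed-forward term to all histories of a given length, which is cheaper and more restrictive [4,5].

Subramanian, Lucia, Paulen and Engell [1] combine the two. Their tree branches on the large uncertainties up to a robust horizon $N_r$, and each leaf is continued by a tube. Small disturbances are left to linear feedback, and it is recommended that their set have small volume. Remark 2 of [1] suggests two further options without analysis: each scenario may use its own stabilizing gain, and several leaves may be bundled in one tube.

Recursive feasibility of such schemes is usually proved for one structure at a time, by shifting the previous solution. The closest general result known to us is that of Hanema, Lazar and Tóth [6], who give sufficient conditions for tubes whose parameterization changes along the horizon. It is known from move blocking that shifting can fail [7], and a given controller for a given plant can be tested by bilevel programming [8]. Failure of the shifted solution does not, however, exclude other solutions. We know of no necessary and sufficient condition on the structure of the predictions.

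Our approach follows Blackwell's comparison of experiments [9] and uses a variant of probabilistic simulation [10]. In control, simulations have been used to order graphs of Lyapunov inequalities for autonomous switched systems [11,12].

This paper asks which combinations of trees and tubes are recursively feasible for all plants, and when one combination is always at least as good as another. The main results are as follows:

1. For a common gain, both questions are decided by linear programs that involve only the scenario graphs (Theorems 1 and 2). This gives an exact rule for comparing decompositions of the disturbance when the small part is carried by predicted tubes (Corollary 1).
2. For bundles of vertex scenarios with individual gains, recursive feasibility is equivalent to a combinatorial condition (Theorem 3). Both options in [1, Remark 2] can violate it.
3. We identify the smallest complete, recursively feasible graph that dominates a given bundling. It can be exponentially larger, whereas interpolation restores the guarantee with quadratically many tubes (Theorems 4 and 5).
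4. The condition permits robust horizons that depend on the scenario. These can need far fewer scenarios than any uniform robust horizon with the same gain and terminal set (Theorem 6 and Section 6.2).

The necessary conditions concern guarantees over all plants and tubes of free shape. A structure that violates them may still work for a particular plant.

## 2 Preliminaries

The prediction model is

$$z^+=f(z,v,\delta):=A(\theta)z+B(\theta)v+Ew,\qquad \delta=(\theta,w)\in\Delta:=\Theta\times\mathsf W. \tag{1}$$

Here $\Theta$ and $\mathsf W$ are polytopes, $A$ and $B$ are affine in $\theta$, and $\delta$ may change at every step. The vertices of $\Delta$ are $\delta^i$, $i\in\Gamma:=\{1,\dots,n_d\}$, with $n_d\ge2$. An arbitrary list of vertex models corresponds to a simplex $\Theta$. Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$.

**Assumption 1.** The constraint sets $\mathbb Z,\mathbb V$ and the terminal set $\mathbb Z_f\subseteq\mathbb Z$ are polytopes with the origin in their interiors. The system $z^+=(A(\theta)+B(\theta)K)z$ is exponentially stable under arbitrary variation of $\theta$. Moreover, $K\mathbb Z_f\subseteq\mathbb V$, and $f(z,Kz,\delta)\in\mathbb Z_f$ for all $z\in\mathbb Z_f$ and $\delta\in\Delta$.

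The set $\Delta$ is fixed. A *plant* is a model (1) of any dimension, together with sets and a gain that satisfy Assumption 1. The 1-norm distance from $z$ to $\mathbb Z_f$ is written $|z|_f$.

### 2.1 Scenario graphs

**Definition 1.** A *scenario graph* $\mathcal G$ with horizon $N\ge1$ is a finite directed multigraph whose nodes are arranged in stages $0,\dots,N$. Stage $0$ consists of the root $o$ and stage $N$ of the terminal node $\top$. Each edge $e$ leads from a node $s(e)$ to a node $t(e)$ of the next stage and has a label $\delta_e=(\theta_e,w_e)\in\Delta$. Every node lies on a path from $o$ to $\top$. In addition, $\top$ carries one loop for each vertex of $\Delta$. The graph is *complete* if, at each node, every vertex of $\Delta$ labels an outgoing edge.

### 2.2 Problem formulation

At the state $z$, the controller chooses polytopes $\mathsf Z_c$ and feed-forward terms $v_c$ such that, for all nodes $c$ and edges $e$,

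$$\begin{aligned}
&\mathsf Z_o=\{z\},\qquad \mathsf Z_\top=\mathbb Z_f,\qquad v_\top=0,\\
&\mathsf Z_c\subseteq\mathbb Z,\qquad v_c+K\mathsf Z_c\subseteq\mathbb V,\\
&f(y,v_{s(e)}+Ky,\delta_e)\in\mathsf Z_{t(e)}\qquad\forall y\in\mathsf Z_{s(e)}.
\end{aligned}\tag{2}$$

It minimizes the worst-case cost $J_o$, where

$$J_\top=0,\qquad J_c=\max_{y\in\mathsf Z_c}|y|_f+\max_{s(e)=c}J_{t(e)}, \tag{3}$$

and applies $v_o+Kz$. The cost differs from the weighted sum in [1]. It matters only for the stability statements.

Given $z$ and the feed-forward terms, each path generates a trajectory. The convex hulls of the states that arrive at the nonterminal nodes are the smallest possible tubes. Thus (2) is feasible exactly when some feed-forward terms make all path trajectories satisfy the constraints and end in $\mathbb Z_f$.

These trajectories are affine in $z$ and the feed-forward terms. Hence the feasible domain is a polytope, and the optimal value $V$ is a polyhedral convex function on it. Also $V(z)\ge|z|_f$, and $V=0$ on $\mathbb Z_f$.

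**Definition 2.** A graph $\mathcal H$ *dominates* a graph $\mathcal G$ of the same horizon if, for every plant, its feasible domain contains that of $\mathcal G$. A graph is *recursively feasible* if, for every plant, every solution of (2) and every $\delta\in\Delta$, the state $f(z,v_o+Kz,\delta)$ is feasible.

In all our counterexamples to recursive feasibility, every feasible first input fails. No choice of cost function can therefore remove them.

**Remark 1.** In [1], the true state is kept in $\{z\}\oplus\mathsf S$ for an invariant set $\mathsf S$, and $\mathbb Z,\mathbb V$ are tightened constraints. This construction can be added to any graph. Since the next true state lies in $\{z^+\}\oplus\mathsf S$, it preserves recursive feasibility.

## 3 Comparison of scenario graphs

### 3.1 Simulations

Let $\lambda,\lambda'$ be probability vectors on the nodes of $\mathcal G$, and let $\delta=(\theta,w)$. We write $\lambda\xrightarrow{\delta}\lambda'$ if there are edge weights $\pi_e\ge0$ such that, for every node $c$,

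$$\sum_{s(e)=c}\pi_e=\lambda_c,\qquad \sum_{t(e)=c}\pi_e=\lambda'_c,\qquad \sum_{s(e)=c}\pi_e\theta_e=\lambda_c\theta,\qquad \sum_e\pi_ew_e=w. \tag{4}$$

The parameter must be matched at each node, but the additive disturbance only on average. The point mass at $c$ is $\mathbf 1_c$. The loops give $\mathbf 1_\top\xrightarrow{\delta}\mathbf 1_\top$ for all $\delta\in\Delta$.

**Definition 3.** A *simulation* of $\mathcal G$ by $\mathcal H$ assigns to each node $b$ of $\mathcal H$ a probability vector $\lambda^b$ on the nodes of $\mathcal G$, such that $\lambda^\top=\mathbf 1_\top$ and $\lambda^{s(e)}\xrightarrow{\delta_e}\lambda^{t(e)}$ for every edge $e$ of $\mathcal H$.

Finding a simulation is a linear feasibility problem whose size is polynomial in the sizes of the graphs.

**Lemma 1.** For a solution of (2) on $\mathcal G$, put $\mathsf Z_\lambda=\bigoplus_c\lambda_c\mathsf Z_c$ and $v_\lambda=\sum_c\lambda_cv_c$.

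(i) If $\lambda\xrightarrow{\delta}\lambda'$ and $y\in\mathsf Z_\lambda$, then $f(y,v_\lambda+Ky,\delta)\in\mathsf Z_{\lambda'}$.

(ii) Given a simulation of $\mathcal G$ by $\mathcal H$, every $z'\in\mathsf Z_{\lambda^o}$ is feasible for $\mathcal H$, with cost at most $\sum_c\lambda^o_cJ_c$.

**Proof.** Write $y=\sum_c\lambda_cy_c$ with $y_c\in\mathsf Z_c$. Since $A$ and $B$ are affine, (4) gives

$$f(y,v_\lambda+Ky,\delta)=\sum_e\pi_e\,f\big(y_{s(e)},\,v_{s(e)}+Ky_{s(e)},\,\delta_e\big).$$

The vector multiplied by $\pi_e$ lies in $\mathsf Z_{t(e)}$. Grouping by $t(e)$ and using convexity proves (i).

For (ii), assign $\mathsf Z_{\lambda^b}$ and $v_{\lambda^b}$ to the node $b$, and shrink the root tube to $\{z'\}$. The state and input constraints hold by convexity, and the edge constraints by (i). The new costs satisfy $J'_b\le\sum_c\lambda^b_cJ_c$ by backward induction. Indeed, $|\cdot|_f$ is convex, and for each edge from $b$ to $b'$,

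$$\sum_c\lambda^{b'}_cJ_c=\sum_e\pi_eJ_{t(e)}\le\sum_c\lambda^b_c\max_{s(e)=c}J_{t(e)}.\qquad\square$$

### 3.2 A test plant

We now build a plant whose admissible inputs are forced to be simulations of $\mathcal G$. Add to $\mathcal G$ a node $*$ at stage $-1$, with a single edge to $o$ labelled by some $\delta_*\in\Delta$. The input has one coordinate for each node other than $\top$. A probability vector on one stage is regarded as an input by dropping its $\top$-coordinate, so $\mathbf 1_\top$ is the zero input.

Let $r(v,\delta)=(v,\,v\theta^T,\,w)$, and let $\nu(\cdot)$ extract the first block of such a triple. The state $z=(z_1,z_2)$ consists of two triples, with

$$z_1^+=r(v,\delta),\qquad z_2^+=z_1,\qquad K=0.$$

This model has the form (1) and is nilpotent. Choose $R>\max\{1,\max_{\delta\in\Delta}\|\delta\|_\infty\}$. Let $m(z_2)$ be the sum of the entries of $\nu(z_2)$, and define

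$$\begin{aligned}
\mathsf F&=\operatorname{conv}\{(\mathbf 1_{t(e)},\,r(\mathbf 1_{s(e)},\delta_e)):s(e)\ne\top\},\\
\mathsf Q&=\{(v,z_2):\|(v,z_2)\|_\infty\le R,\ m(z_2)\le\tfrac12\},\qquad \mathsf M=\operatorname{conv}(\mathsf F\cup\mathsf Q),\\
\mathbb Z&=\{z:\|z\|_\infty\le R,\ (\nu(z_1),z_2)\in\mathsf M\},\qquad \mathbb V=\{v:\|v\|_\infty\le R\},\\
\mathbb Z_f&=\{z\in\mathbb Z:(0,z_1)\in\mathsf M\}.
\end{aligned}$$

The last three sets contain the origin in their interiors. Under zero input, $z\in\mathbb Z_f$ moves to $((0,0,w),z_1)$. This state lies in $\mathbb Z_f$, because $(0,z_1)\in\mathsf M$ and $(0,(0,0,w))\in\mathsf Q$. Assumption 1 therefore holds.

We have $m=1$ on $\mathsf F$, so a point of $\mathsf M$ with $m=1$ lies in $\mathsf F$. Its convex coefficients are the weights in (4). Hence, for a probability vector $\lambda$ on a stage $k<N$,

$$(v,r(\lambda,\delta))\in\mathsf M\iff v\text{ is a probability vector on stage }k+1\text{ and }\lambda\xrightarrow{\delta}v. \tag{5}$$

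**Lemma 2.** The test plant has the following properties.

(i) The state $z^0=(r(\mathbf 1_*,\delta_*),0)$ is feasible for $\mathcal G$.

(ii) Let $z_1=r(\lambda,\delta)$, where $\lambda$ is a probability vector on a stage $k<N$. Suppose that $z$ is feasible for a graph $\mathcal H$ of horizon $N$, with feed-forward terms $v_b$. Put $\lambda^b=v_b$ at the stages $j\le N-2-k$ and $\lambda^b=\mathbf 1_\top$ at later stages. This is a simulation of $\mathcal G$ by $\mathcal H$, and $\lambda\xrightarrow{\delta}\lambda^o$.

**Proof.** (i) Take $v_c=\mathbf 1_c$. Along any path, $(\nu(z_1),z_2)$ lies in $\mathsf Q$ at time $0$ and is a generator of $\mathsf F$ at times $1,\dots,N$. At time $N$, the pair $(0,z_1)$ is the generator that belongs to the last edge. The norm bounds hold by the choice of $R$.

(ii) Follow a path $b_0,\dots,b_N$ of $\mathcal H$ with labels $\delta_0,\dots,\delta_{N-1}$, and then one loop. All resulting states lie in $\mathbb Z$. The constraint at time $j+1$ reads

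$$(v_{b_j},\,r(v_{b_{j-1}},\delta_{j-1}))\in\mathsf M,\qquad\text{where }(v_{b_{-1}},\delta_{-1}):=(\lambda,\delta).$$

Apply (5) successively for $j=0,\dots,N-1-k$. It shows that $v_{b_j}$ is a probability vector on stage $k+1+j$ and that $v_{b_{j-1}}\xrightarrow{\delta_{j-1}}v_{b_j}$. The last of these vectors is $\mathbf 1_\top$, and the remaining transitions use the loops. Every edge other than a loop lies on such a path. $\square$

**Theorem 1.** Let $\mathcal G$ and $\mathcal H$ have the same horizon. Then $\mathcal H$ dominates $\mathcal G$ if and only if there is a simulation of $\mathcal G$ by $\mathcal H$ with $\lambda^o=\mathbf 1_o$.

**Proof.** Sufficiency is Lemma 1(ii). Conversely, dominance makes $z^0$ feasible for $\mathcal H$. Lemma 2(ii) gives a simulation with $\mathbf 1_*\xrightarrow{\delta_*}\lambda^o$, which forces $\lambda^o=\mathbf 1_o$. $\square$

### 3.3 The classification of the disturbances

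Let $\overline{\mathsf W}$ and $\underline{\mathsf W}$ be polytopes of large and small disturbances, with vertices $\overline w_l$ and $\underline w_h$ and with sum contained in $\mathsf W$. Let $\theta_i$ be the vertices of $\Theta$, and fix $1\le N_r<N$.

In the graph $\mathcal T(\overline{\mathsf W},\underline{\mathsf W})$, each nonterminal node has one edge labelled $(\theta_i,\overline w_l+\underline w_h)$ for every $(i,l,h)$. Before stage $N_r$, a node has one child for each $(i,l)$. From stage $N_r$ on, it has a single child. This is the classification of [1], with the small disturbances carried by the predicted tubes instead of a rigid tube.

**Corollary 1.** $\mathcal T(\overline{\mathsf W},\underline{\mathsf W})$ dominates $\mathcal T(\overline{\mathsf W}',\underline{\mathsf W}')$ if and only if

$$\overline{\mathsf W}\subseteq\overline{\mathsf W}'\oplus(\underline{\mathsf W}'\ominus\underline{\mathsf W}). \tag{6}$$

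If the two decompositions have the same sum, (6) holds exactly when $\underline{\mathsf W}$ is a Minkowski summand of $\underline{\mathsf W}'$.

**Proof.** Put $\mathsf D=\underline{\mathsf W}'\ominus\underline{\mathsf W}$. In a simulation with $\lambda^o=\mathbf 1_o$, the vector assigned to the child $(i,l)$ of the root induces a distribution $\mu$ on the vertices $\overline w'_j$. It does not depend on $h$. By (4),

$$\overline w_l+\underline w_h-\sum_j\mu_j\overline w'_j\in\underline{\mathsf W}'\qquad\text{for every }h.$$

This gives (6).

Conversely, assume (6), and choose distributions $\mu^l$ with $\overline w_l-\sum_j\mu^l_j\overline w'_j\in\mathsf D$. For each $(l,h)$ there is then a distribution $\rho$ with

$$\overline w_l+\underline w_h=\sum_{j,h'}\mu^l_j\rho_{h'}(\overline w'_j+\underline w'_{h'}).$$

To simulate an edge $(i,l,h)$ from the vector $\lambda$, put the weight $\lambda_c\mu^l_j\rho_{h'}$ on the edge $(i,j,h')$ leaving each node $c$. The resulting vector depends only on $(\lambda,i,l)$ before stage $N_r$, and only on $\lambda$ afterwards. Starting from $\mathbf 1_o$, this defines a simulation.

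Now let the sums be equal. Then (6) gives

$$\overline{\mathsf W}'\oplus\underline{\mathsf W}'\subseteq\overline{\mathsf W}'\oplus\mathsf D\oplus\underline{\mathsf W}\subseteq\overline{\mathsf W}'\oplus\underline{\mathsf W}'.$$

Cancelling $\overline{\mathsf W}'$ yields $\underline{\mathsf W}'=\mathsf D\oplus\underline{\mathsf W}$. Conversely, if $\underline{\mathsf W}$ is a summand, this identity holds, and cancelling $\underline{\mathsf W}$ from the equal sums yields $\overline{\mathsf W}=\overline{\mathsf W}'\oplus\mathsf D$. $\square$

For example, let $\mathsf T$ be a triangle with the origin in its interior, and let $\mathsf W=\mathsf T\oplus(-\mathsf T)$. A hexagon is not a summand of a triangle. So for every $0<\varepsilon<1$, some plant has a state that is feasible with the decomposition $(-\mathsf T,\mathsf T)$ and infeasible with $((1-\varepsilon)\mathsf W,\varepsilon\mathsf W)$. The latter has twice as many branches and an arbitrarily small set $\underline{\mathsf W}$.

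## 4 Recursive feasibility and stability properties

**Lemma 3.** Suppose that for every plant, every solution at $z$ with cost $J_o$ and every $i\in\Gamma$, the successor under $\delta^i$ is feasible with value at most $J_o-|z|_f$. Then the scheme is recursively feasible, and $\mathbb Z_f$ is robustly exponentially stable on the feasible domain.

**Proof.** The successor is affine in $\delta$, and the domain and $V$ are convex. The hypothesis therefore extends to all $\delta\in\Delta$. Since $V$ is polyhedral and vanishes on $\mathbb Z_f$, we have $|z|_f\le V(z)\le C|z|_f$ for some $C>1$. Hence $V(z^+)\le(1-1/C)V(z)$ in closed loop. $\square$

**Theorem 2.** A scenario graph $\mathcal G$ is recursively feasible if and only if, for each $i\in\Gamma$, there is a simulation of $\mathcal G$ by itself with $\mathbf 1_o\xrightarrow{\delta^i}\lambda^o$. In that case $\mathbb Z_f$ is robustly exponentially stable.

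**Proof.** Given such a simulation, Lemma 1 shows that the successor under $\delta^i$ is feasible, with cost at most $\sum_c\lambda^o_cJ_c\le J_o-|z|_f$. Lemma 3 applies.

Conversely, the first input of the test plant at $z^0$ must be $\mathbf 1_o$, by (5). The successor under $\delta^i$ has $z_1=r(\mathbf 1_o,\delta^i)$. If it is feasible, Lemma 2(ii) supplies the simulation. $\square$

**Remark 2.** The sufficient conditions for dominance and recursive feasibility also hold for the tubes $\{y:Ty\le\tau_c\}$ of [1,5]. Let $P(\theta)\ge0$ be affine, with $P(\theta)T=T(A(\theta)+B(\theta)K)$. The edge constraints, including the loops, become

$$P(\theta_e)\tau_{s(e)}+TB(\theta_e)v_{s(e)}+TEw_e\le\tau_{t(e)}.$$

Summing them with the weights $\pi_e$ gives the same constraint for the mixed variables. The state and input constraints are linear in $(\tau_c,v_c)$ and are also preserved.

### 4.1 Bundles of scenarios with individual gains

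A *word* $\alpha=i_1\cdots i_k$ over $\Gamma$ denotes a sequence of vertex realizations, with the earliest on the left. Its length is $|\alpha|$.

A *bundling* is an equivalence relation $\sim$ on the words of length at most $N-1$. It relates only words of equal length and satisfies $\alpha\sim\beta\Rightarrow\alpha i\sim\beta i$ for $|\alpha|\le N-2$. Its graph has the classes $[\alpha]$ as nodes and edges $[\alpha]\to[\alpha i]$ labelled $\delta^i$. All words of length $N$ form $\top$. The scheme of [1] bundles the words that agree in their first $N_r$ letters.

A *gain pattern* gives each class $[\alpha]$ a name $\kappa(\alpha)$. A plant now supplies one gain for each name, and each gain satisfies Assumption 1 with the same sets. At the node $[\alpha]$, problem (2) uses $K_{\kappa(\alpha)}$. The observations of Section 2.2 and Lemma 3 remain valid.

**Lemma 4.** For every nonempty word $\alpha$ and all sufficiently small $\eta>0$, there is an exponentially stable system $y^+=A(\theta)y+Ew$ with a scalar linear output $p$ such that:

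- from a suitable initial state, $p=-1-\eta$ after $\alpha$, and $p\ge-1+\eta$ after every other word of any length;
- from the zero initial state, $|p|\le\frac12$ at all times.

If $\Theta$ is a simplex and $\mathsf W=\{0\}$, three states suffice.

**Proof.** Let $\alpha=i_1\cdots i_k$. Choose linear functionals $h_j$ whose unique minimizer on $\Delta$ is $\delta^{i_j}$. Scale them so that $|h_j(\theta,w)|$ and $|h_j(0,w)|$ are at most $1/(2k)$ on $\Delta$.

We use three shift registers. From its initial content, the first produces $\chi(t)=1$ for $0\le t<k$ and zero afterwards. The second is initially zero and stores the last $k$ values of $(\chi(t)\theta(t),w(t))$. The third produces, from its initial content, a single pulse at $t=k$. The system is nilpotent.

Let $p$ be the pulse plus the sum over $j$ of $h_j$ applied to the $j$-th oldest entry of the second register. Without the pulse, $|p|\le\frac12$. Among the words of length $k$, only $\alpha$ minimizes $p$. Choose the pulse so that this minimum is $-1-\eta$. The claims hold when $\eta\le\frac12$ and $2\eta$ is at most the gap to the next value.

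In the simplex case, let $y$ be a polynomial of degree at most two. Put $n=n_d+2$ and

$$y^+(\xi)=\tfrac12\,y\big((\xi+i)/n\big)\ \text{ under }\delta^i,\qquad p=y(0).$$

The supremum norm on $[0,1]$ is at least halved at each step. After a word $\beta=j_1\cdots j_l$, the output is $2^{-l}y_0(\xi_\beta)$, where $\xi_\beta=\sum_tj_tn^{-t}$. If $\beta\ne\alpha$, the two words padded with zeros first differ at some position $t\le k+1$. Hence

$$|\xi_\beta-\xi_\alpha|\ge n^{-t}\Big(1-\frac{n_d}{n-1}\Big)\ge n^{-k-2}.$$

Take $y_0(\xi)=2^k(1+\eta)\big(n^{2k+4}(\xi-\xi_\alpha)^2-1\big)$. $\square$

**Theorem 3.** A bundling with a gain pattern is recursively feasible if and only if, for all $i\in\Gamma$ and all distinct words $\alpha,\beta$ of length at most $N-2$,

$$\alpha\sim\beta\quad\Longrightarrow\quad i\alpha\sim i\beta\ \text{ and }\ \kappa(i\alpha)=\kappa(\alpha). \tag{7}$$

Under (7), $\mathbb Z_f$ is robustly exponentially stable. If (7) fails, there is a counterexample with one input. If moreover $\Theta$ is a simplex and $\mathsf W=\{0\}$, eight states suffice for every $N$ and $n_d$.

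**Proof.** *Sufficiency.* Fix a solution and a letter $i$. For $|\alpha|\le N-1$, let $y_\alpha$ be the predicted state after $i\alpha$. Put $v'_{[\alpha]}=0$ if $|\alpha|=N-1$, and otherwise

$$v'_{[\alpha]}=v_{[i\alpha]}+(K_{\kappa(i\alpha)}-K_{\kappa(\alpha)})\,y_\alpha .$$

This is well defined on a class with one word. On a larger class, (7) makes the second term zero and the first independent of the representative.

Starting from the successor under $\delta^i$, the new terms reproduce the states $y_\alpha$ and the old inputs. These states lie in $\mathbb Z_f$ at stage $N-1$, so the last step is admissible too. The smallest new tubes satisfy $\mathsf Z'_{[\alpha]}\subseteq\mathsf Z_{[i\alpha]}$. Hence $J'_o\le J_{[i]}\le J_o-|z|_f$, and Lemma 3 applies.

*Necessity.* Let (7) fail for $i,\alpha,\beta$. Run the systems of Lemma 4 for $i\alpha$ and $i\beta$ in parallel, with outputs $p$ and $q$ and a common $\eta$. Add two states,

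$$a_1^+=p+v,\qquad a_2^+=q-v.$$

Let $z^0$ consist of the initial states of Lemma 4 and $a_1=a_2=0$. We use only the gains $0$ and $K^\circ$, where $K^\circ z=(q-p)/2$. The closed loop is exponentially stable under arbitrary switching between them. Set

$$\mathbb Z=\{z:a_1,a_2\ge-1,\ \|z\|_\infty\le R\},\qquad\mathbb V=[-R,R].$$

Here $R/2$ bounds all states and inputs generated from $z^0$ or from $0$ by these gains and by feed-forward terms in $[-\eta,\eta]$.

Let $\mathbb Z_f$ consist of the states from which every trajectory is admissible, with zero feed-forward terms and any switching of the two gains. This set is invariant for both gains. Trajectories from $0$ satisfy all constraints with a uniform margin, and the effect of the initial state decays exponentially. Hence $\mathbb Z_f$ contains a neighbourhood of $0$ and is determined by finitely many steps. It is therefore a polytope, and Assumption 1 holds.

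There are two cases.

- If $i\alpha\not\sim i\beta$, give every name the gain $0$. Use the feed-forward term $\eta$ on $[i\alpha]$, $-\eta$ on $[i\beta]$, and zero elsewhere. Lemma 4 gives $a_1,a_2\ge-1$ on all paths.
- If $i\alpha\sim i\beta$, then $\kappa(i\alpha)\ne\kappa(\alpha)$. Give the name $\kappa(i\alpha)$ the gain $K^\circ$ and all other names the gain $0$. Use zero feed-forward terms. Where $K^\circ$ acts, $a_1^+=a_2^+=(p+q)/2\ge-1$, because $i\alpha\ne i\beta$. Elsewhere, $p,q\ge-1+\eta$.

Since $|i\alpha|\le N-1$, we have $p,q\ge-1+\eta$ from time $N$ on. All paths therefore end in $\mathbb Z_f$, and $z^0$ is feasible in both cases.

Now let $\delta^i$ occur, after any first input. In the new problem, $\alpha$ and $\beta$ share a node with gain $0$, so they receive the same input $v$. The constraint on $a_1$ requires $v\ge\eta$ after $\alpha$. The constraint on $a_2$ requires $v\le-\eta$ after $\beta$. The new problem is infeasible. $\square$

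For a word $\sigma$, let $\hat\sigma$ be $\sigma$ without its last letter.

**Corollary 2.** The following hold, with $1\le N_r\le N-3$ in (a) and (b).

(a) *Scenario-dependent gains.* Give each tube of the scheme of [1] a gain name that is constant along the tube. The scheme is recursively feasible if and only if all names coincide.

(b) *Bundled leaves.* Partition $\Gamma^{N_r}$ and continue each part by one tube, with a common gain. The scheme is recursively feasible if and only if $\sigma\sim\sigma'$ implies $i\hat\sigma\sim i\hat\sigma'$ for all $i$.

(c) *Scenario-dependent robust horizons.* Let $L$ be a prefix-closed set of words of length at most $N-2$. Branch at the words of $L$ and continue by tubes with a common gain. Thus distinct words of equal length are bundled when they have a common prefix outside $L$. The scheme is recursively feasible if and only if $i\sigma\in L$ implies $\sigma\in L$.

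(d) *Gains selected by recent realizations.* Bundle the words of equal length that agree in their first $N_r$ and last $l$ letters, and name the gain by the last $l$ letters. This scheme is recursively feasible.

**Proof.** (a) The classes at stage $N_r+1$ contain several words. Condition (7) therefore requires the tubes $\sigma$ and $i\hat\sigma$ to have the same name. Any word of length $N_r$ is turned into any other by $N_r$ such steps. The converse is immediate from (7).

(b) The class of a word of length at least $N_r$ is determined by its prefix $\sigma\in\Gamma^{N_r}$. Placing $i$ in front changes this prefix to $i\hat\sigma$.

(c) Under the stated condition, a common prefix $\sigma\notin L$ becomes a common prefix $i\sigma\notin L$. If instead $i\sigma\in L$ and $\sigma\notin L$, then $\sigma1\sim\sigma2$ but $i\sigma1\not\sim i\sigma2$.

(d) Distinct bundled words have length greater than $N_r+l$. Placing $i$ in front preserves their agreement and does not change their last $l$ letters. $\square$

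After reversing the words, the partitions in (b) are the foldings of de Bruijn graphs studied in [13]. The gains in (d) are path-dependent gains of the kind used for switched systems in [14].

With a common gain and no bound on the horizon, (7) says that $\sim$ is compatible with concatenation on both sides. The tubes are then the elements of a monoid, which restricts their number.

**Corollary 3.** Let a bundling be defined on all words, and let it be recursively feasible with a common gain for every $N$. Then the number of tubes at stage $k$ is either bounded in $k$ or at least $k+1$ for every $k$.

**Proof.** Choose the lexicographically least word of each class. Every contiguous subword of a chosen word is also chosen, since otherwise it could be replaced by a smaller equivalent word. Bergman's gap lemma [15, Chapter 2] states that a set of words closed under taking contiguous subwords, with at most $k$ words of some length $k$, has a bounded number of words of each length. $\square$

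## 5 Construction of recursively feasible schemes

### 5.1 Restoring recursive feasibility

Given a bundling $\sim$ and words of equal length, write $\alpha\approx\beta$ if $\sigma\alpha\sim\sigma\beta$ for all words $\sigma$, including the empty word, with $|\sigma\alpha|\le N-1$. This is a finite-horizon version of Myhill's congruence [16].

**Theorem 4.** With a common gain, $\approx$ is a recursively feasible bundling that dominates $\sim$. Every complete, recursively feasible scenario graph that dominates $\sim$ has at least as many nodes as $\approx$ at every stage.

**Proof.** By its definition, $\approx$ is a bundling, satisfies (7), and refines $\sim$. A refinement dominates because it can copy the feed-forward terms.

Let $\mathcal H$ be a graph as in the statement, and consider the test plant of $\sim$. Since $\delta^i$ is a vertex, $\mathbf 1_{[\sigma]}\xrightarrow{\delta^i}\lambda'$ forces $\lambda'=\mathbf 1_{[\sigma i]}$. For $|\sigma|\le N-1$, let $z^\sigma$ be the state reached along $\sigma$ in the proof of Lemma 2(i). By Lemma 2(ii), every solution for $\mathcal H$ at $z^\sigma$ satisfies

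$$v_b=\mathbf 1_{[\sigma\alpha]}\quad\text{whenever }\alpha\text{ labels a path from }o\text{ to }b\text{ and }|\sigma\alpha|\le N-1. \tag{8}$$

In particular, the first input is $\mathbf 1_{[\sigma]}$, so the vertex successors are the states $z^{\sigma i}$. Dominance makes $z^0$ feasible for $\mathcal H$, and recursive feasibility then makes every $z^\sigma$ feasible. By (8), two words that lead to the same node of $\mathcal H$ are related by $\approx$. By completeness, every word leads to some node. $\square$

For instance, the bundling that records only the $l$-th realization has at most $n_d$ tubes per stage. If $N\ge2l$, then $\approx$ separates all $n_d^l$ words of length $l$, because a prefix can move any differing letter to position $l$. Branching once at step $l$ thus forces a graph as wide as a full tree of depth $l$.

This growth can be avoided by interpolating between several problems, in the spirit of [17]. Let $V_c$ be the value function of the subgraph rooted at $c$. For $c=\top$, use the domain $\mathbb Z_f$, the value zero, and any of the linear feedbacks. Solve

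$$\min\Big\{\sum_c\mu_cV_c(z_c):\ z=\sum_c\mu_cz_c,\ \mu\ge0,\ \sum_c\mu_c=1\Big\}. \tag{9}$$

Apply $\sum_c\mu_cu_c$, where $u_c$ is the first input of the $c$-th problem. Multiplying the variables of that problem by $\mu_c$ turns (9) into a linear program [18].

**Theorem 5.** For a bundling with $M$ nodes and any gain pattern, scheme (9) is recursively feasible and makes $\mathbb Z_f$ robustly exponentially stable. Its feasible domain contains that of the bundling. It uses at most $M^2$ tube cross-sections, and at most $NM$ for the graph of [1].

**Proof.** The choice $\mu_o=1$ gives the inclusion. The successor under $\delta^i$ is $\sum_c\mu_cf(z_c,u_c,\delta^i)$. Each vector $f(z_c,u_c,\delta^i)$ is feasible for the subgraph rooted at the corresponding child of $c$, with a cost reduced by at least $|z_c|_f$. Terms with the same child can be merged by convexity. The total reduction is at least $\sum_c\mu_c|z_c|_f\ge|z|_f$.

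The value of (9) is polyhedral and convex, is at least $|z|_f$, and vanishes on $\mathbb Z_f$. The proof of Lemma 3 therefore applies. Finally, each nonterminal node occurs once for each of its ancestors, itself included. In the graph of [1] there are at most $N$ of these. $\square$

### 5.2 Choice of the scenario-dependent robust horizon

Let $\mathsf C\subseteq\mathbb Z$ be a compact convex robust control invariant set. That is, each $y\in\mathsf C$ has an input $u(y)\in\mathbb V$ that keeps all successors in $\mathsf C$. Put $\Phi_i=\{f(y,Ky,\delta^i):y\in\mathbb Z_f\}$.

**Assumption 2.** There are numbers $g_i>1$ with $(g_i-1)\mathsf C\oplus\Phi_i\subseteq g_i\mathbb Z_f$ for all $i\in\Gamma$.

Such numbers exist whenever each $\Phi_i$ lies in the interior of $\mathbb Z_f$. Let $g_\alpha$ be the product of the $g_i$ along $\alpha$, let $g_{\max}=\max_ig_i$, and define $\gamma>0$ by $\sum_ig_i^{-\gamma}=1$.

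Geometric convergence of backward reachable sets is known [19]. The next result keeps a separate rate for each realization and counts the leaves as for Tunstall codes [20].

**Theorem 6.** Let Assumptions 1 and 2 hold, let $0<\varepsilon<1$, and put $L=\{\alpha:\varepsilon g_\alpha<1\}$. Choose $N\ge2+\max_{\alpha\in L}|\alpha|$. The scheme of Corollary 2(c) is recursively feasible and has at most $(g_{\max}/\varepsilon)^\gamma$ nodes per stage. Its feasible domain contains $(1-\varepsilon)\mathsf C\oplus\varepsilon\mathbb Z_f$.

**Proof.** Deleting a letter decreases $g_\alpha$, so Corollary 2(c) applies.

Since $\Phi_i\subseteq\mathbb Z_f$, convexity shows that the inclusion in Assumption 2 holds with any $g\in[1,g_i]$ in place of $g_i$. Put $\mu_\alpha=\min\{1,\varepsilon g_\alpha\}$. Suppose that the state after $\alpha\in L$ is $(1-\mu_\alpha)y+\mu_\alpha y'$, with $y\in\mathsf C$ and $y'\in\mathbb Z_f$. The class of $\alpha$ has one word, so we may apply the admissible input $(1-\mu_\alpha)u(y)+\mu_\alpha Ky'$. With $g=\mu_{\alpha i}/\mu_\alpha$, the successor under $\delta^i$ lies in

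$$(1-\mu_{\alpha i})\mathsf C\oplus\mu_\alpha\big((g-1)\mathsf C\oplus\Phi_i\big)\subseteq(1-\mu_{\alpha i})\mathsf C\oplus\mu_{\alpha i}\mathbb Z_f .$$

When the word leaves $L$, the state is in $\mathbb Z_f$, and zero feed-forward terms complete the solution.

The leaves are the words outside $L$ whose proper prefixes all lie in $L$. If letters are drawn independently with probabilities $g_i^{-\gamma}$, exactly one leaf is reached. Hence $\sum_{\text{leaves}}g_\alpha^{-\gamma}=1$. Each leaf has $g_\alpha<g_{\max}/\varepsilon$, so there are at most $(g_{\max}/\varepsilon)^\gamma$ leaves. No stage has more nodes than there are leaves. $\square$

## 6 Case study

Both examples have two vertex models, $i\in\{1,2\}$, and can be checked by hand.

### 6.1 The effect of scenario-dependent gains

Consider

$$z_1^+=0,\quad z_2^+=(2-i)z_1,\quad z_3^+=z_2,\quad z_4^+=(-1)^iz_3,\quad z_5^+=z_4-v,$$

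with $\mathbb Z=[-2,2]^4\times[-1,1]$, $\mathbb V=[-2,2]$, $\mathbb Z_f=[-1,1]^5$, $N_r=1$ and $N=4$. The tube that follows model 1 uses $K_1z=z_4$, and the other tube uses $K_2=0$. Both closed loops are nilpotent and satisfy Assumption 1.

The state $(2,0,0,0,0)$ is feasible with zero feed-forward terms. Model 2 removes the pulse at once, and after model 1 the gain $K_1$ cancels it before it reaches $z_5$.

If model 1 occurs, the next state has $z_2=2$. The second tube of the new problem then contains both $z_4=2$ and $z_4=-2$. No common input gives $|z_5|\le1$ for both, so feasibility is lost after one step.

The failure persists with the invariant tube of [1]. Add disturbances in $[-0.02,0.02]^5$, and use zero error feedback, $\mathsf S=\{y:|y_j|\le0.02j\}$ and the state constraints $\mathbb Z\oplus\mathsf S$. After model 1 with zero disturbance, every admissible root has $z_2\ge1.96$, and the same conflict occurs.

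### 6.2 The effect of a scenario-dependent robust horizon

Let $g_1=1.01$ and $g_2=2$, and consider

$$z_1^+=g_iz_1+(g_i-1)v_1,\qquad z_2^+=(-1)^iz_1,\qquad z_3^+=z_2-v_2 .$$

The constraints are $\mathbb V=[-1,1]^2$ and $\mathbb Z=\{z:\|z\|_\infty\le1,\ |z_3|\le2(1-|z_1|)\}$. Take $Kz=(-2z_1,0)$ and $\mathbb Z_f=[-\frac12,\frac12]\times[-1,1]^2$, which satisfy Assumption 1.

The input $(-z_1,z_2)$ keeps $\mathbb Z$ invariant, so $\mathsf C=\mathbb Z$ is the maximal robust control invariant set. Assumption 2 holds with the given $g_i$. In the first coordinate, $(g_i-1)+(2-g_i)/2=g_i/2$, and in the others, $(g_i-1)+1=g_i$.

Since $1.01^{-4.6}+2^{-4.6}<1$, we have $\gamma<4.6$. Theorem 6 therefore covers $(1-\varepsilon)\mathsf C\oplus\varepsilon\mathbb Z_f$ with at most $(2/\varepsilon)^{4.6}$ scenarios.

Now suppose that a uniform robust horizon $N_r$, with the same $K$ and $\mathbb Z_f$ and any $N\ge N_r$, covers this set. Then the state $(1-\varepsilon/2,0,0)$ is feasible. Every admissible input gives $1-z_1^+\le g_i(1-z_1)$. After $N_r$ occurrences of model 1, we thus have $z_1\ge1-\zeta/2$, where $\zeta=\varepsilon g_1^{N_r}$.

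If $N\le N_r+1$, the terminal constraint requires $\zeta\ge\frac12$. Otherwise, the two successors of this state share a tube and receive the same $v_2$. One step later, one of them has $|z_3|\ge1-\zeta/2$, while the state constraint requires $|z_3|\le4\zeta$.

In both cases $\zeta\ge2/9$. Since $\ln2/\ln1.01>69$, the number of scenarios satisfies

$$2^{N_r}\ge\Big(\frac{2}{9\varepsilon}\Big)^{69}\qquad\text{for }\varepsilon\le\tfrac29 .$$

## 7 Conclusion

For linear systems with polytopic uncertainty and tubes of free shape, recursive feasibility over all plants can be read from the structure of the predictions. It is decided by linear programming for general graphs with one gain, and by condition (7) for bundlings with individual gains. The condition excludes distinct gains for the tubes of [1] when $N\ge N_r+3$. It permits gains selected by the most recent realizations, and robust horizons that adapt to the scenario.

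The test plant for general graphs grows with the graph. Whether plants of bounded dimension suffice there, as they do for bundlings of vertex models, remains open.
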